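# WORST-CASE RATES OF VARIANCE-PENALIZED AND RANK-TRUNCATED ESTIMATORS FOR RÉNYI DIVERGENCES OF ORDER ABOVE ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Estimating the divergence between two distributions from samples is a basic task in machine learning. In high dimensions it is commonly done by maximizing a variational formula over a class of critics. For Rényi divergences of order $\alpha>1$ this is unstable, and two remedies are to clip the critic and to subtract a variance penalty from the objective. We determine what these remedies achieve in the worst case.

We assume that the likelihood ratio has a bounded moment of order $\gamma>\alpha$ and that its logarithm lies in the critic class. The class has pseudo-dimension $d$ and interpolates on about $d$ points, and both $d$ and $n/d$ are large, where $n$ is the sample size. Up to logarithmic factors, the minimax error is then $n^{-1/2}+(d/n)^{1-\alpha/\gamma}$. We attain it by truncating each critic at one of its own order statistics, which needs no knowledge of the moment and no bound on the network weights. With the best deterministic tuning, the maximum of the clipped, variance-penalized objective has error $n^{-1/2}+(d/n)^{\kappa}$, again up to logarithms, for an explicit $\kappa<1-\alpha/\gamma$. The penalty improves on the exponent of clipping alone exactly when $\alpha^2/(\alpha-1)<\gamma<\alpha^2$, and hence never when $\alpha\le 2$.

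## 1 INTRODUCTION

Variational formulas turn the estimation of a divergence into the training of a critic (Nguyen et al., 2010; Belghazi et al., 2018). The formula of Birrell et al. (2021) does this for Rényi divergences, and it has been applied to the auditing of differential privacy (Sreekumar & Kato, 2025; Kim et al., 2026).

Orders above one are difficult. The divergence of $Q$ from $P$ then depends heavily on regions where $dQ/dP$ is large, which a sample from $P$ seldom visits. A flexible critic can also inflate the objective by growing on a set that contains samples from $Q$ and none from $P$.

Anonymous (n.d.) addresses the instability by subtracting a delta-method variance from the objective. That paper proves the divergence property for the penalized population quantity and finds its limits in the penalty strength. In experiments with clipped critics it reports large gains at high orders. It gives no error rate for the estimator, so it leaves open how much the penalty can gain and how much any method could.

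We answer both questions for $\alpha>1$, when the likelihood ratio has a bounded moment of order $\gamma>\alpha$ and its logarithm lies in a critic class of pseudo-dimension $d$. Our contributions are the following.

- We introduce a rank-truncated estimator whose error is of order $n^{-1/2}+(d\log n/n)^{1-\alpha/\gamma}$. It adapts to the moment, allows unbounded critics, and has a guarantee under misspecification.
- For classes that interpolate on about $d$ points, with $d$ and $n/d$ large, we show that no estimator does better by more than logarithmic factors.
- For the same classes we find the exact exponent of the clipped estimator, with and without the variance penalty, under the best deterministic tuning. Both exponents are strictly below the minimax one.

The results concern global maxima of full-sample objectives. We do not analyse stochastic gradient training or orders $\alpha\le1$.

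### 1.1 Related Work

Earlier finite-sample guarantees for the variational Rényi estimator assume boundedness. For critics with $d$ parameters that are bounded by $b$, Birrell et al. (2021) show that roughly $d\,e^{4\alpha b}/\varepsilon^2$ samples give accuracy $\varepsilon$. Sreekumar & Kato (2025) prove exponential deviation inequalities for bounded networks and bounded density ratios. Rates for other divergences are given by Nguyen et al. (2010) and Sreekumar & Goldfeld (2022). Our upper bound requires only one moment of the ratio. When $\gamma>2\alpha$, its complexity term is also of smaller order than $\sqrt{d\log n/n}$. Block & Shetty (2026) allow heavy-tailed ratios in a different problem, where the ratio is known up to normalization.

Truncation is an old way to tame heavy tails. Song & Ermon (2020) clip density ratios at a fixed level, and Birrell et al. (2022) change the Rényi formula to lower its variance. Kato & Teshima (2021) describe how density-ratio models overfit on points from one sample. Our estimator draws on truncated importance sampling (Ionides, 2008), trimmed means (Lugosi & Mendelson, 2021; Oliveira & Resende, 2023) and trimmed density-ratio estimation (Liu et al., 2017). Here the order statistic comes from one sample and is applied to both.

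Two proof techniques are borrowed. Lemma 8 is an offset symmetrization in the style of Liang et al. (2015). The minimax bound uses moment matching, as in Wu & Yang (2016) and in the work of Han et al. (2020) on discrete divergences.

## 2 BACKGROUND ON THE VARIATIONAL FORMULA AND THE STATISTICAL MODEL

Fix $1<\alpha<\gamma<\infty$ and $B>1$, and put $\beta=\alpha-1$. Constants $c,C,C_0$ depend only on $\alpha,\gamma,B$. For $Q\ll P$ with $r=dQ/dP$, the Rényi divergence is
$$R=R_\alpha(Q\|P)=\frac1{\alpha\beta}\log E_P[r^\alpha].$$
By Birrell et al. (2021), it is the supremum over critics $g$ of
$$H[g]=\frac1\beta\log E_Q[e^{\beta g}]-\frac1\alpha\log E_P[e^{\alpha g}].$$

We observe independent samples $X_1,\dots,X_n\sim Q$ and $Y_1,\dots,Y_n\sim P$, with empirical measures $Q_n$ and $P_n$. Let $H_n$ be $H$ computed from these measures. The penalty of Anonymous (n.d.) is
$$V_n[g]=\frac{\mathrm{Var}_{Q_n}[e^{\beta g}]}{\beta^2(E_{Q_n}[e^{\beta g}])^2}+\frac{\mathrm{Var}_{P_n}[e^{\alpha g}]}{\alpha^2(E_{P_n}[e^{\alpha g}])^2}.$$
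Adding a constant to $g$ changes neither $H_n$ nor $V_n$.

The critic class $\Gamma$ consists of measurable real functions. It contains $0$ and is closed under adding constants. It has pseudo-dimension at most $d\ge1$, meaning that the sets $\{(x,t):f(x)>t\}$, $f\in\Gamma$, have VC dimension at most $d$. We say that $\Gamma$ *interpolates on $m$ points* if there are $m$ points on which it realizes every vector in $\mathbb R^m$. This forces $m\le d$.

The model and the worst-case error are
$$\mathcal M=\{(Q,P):Q\ll P,\ E_P[r^\gamma]\le B,\ \log r\in\Gamma\},$$
$$\mathcal E(\hat R)=\inf\{\varepsilon:\ \mathbb P(|\hat R-R|>\varepsilon)\le 1/10\ \text{ for all }(Q,P)\in\mathcal M\}.$$
Here $\log r\in\Gamma$ is understood up to $P$-null sets. Throughout, $n\ge2$ and
$$\delta=\frac{d\log n}{n},\qquad \kappa_*=1-\frac\alpha\gamma .$$

## 3 STATISTICAL ESTIMATORS AND THEIR ERROR RATES

### 3.1 Rank-Truncated Estimation Algorithm

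Let $f_{(k)}$ be the $k$-th largest of $f(Y_1),\dots,f(Y_n)$. We define
$$\hat R^{(k)}=\sup_{f\in\Gamma}H_n[f\wedge f_{(k)}],\qquad k=\lceil100\,d\log n\rceil .$$

> **Algorithm 1 (Rank-truncated objective).** Given a critic $f$:
> 1. Evaluate $f$ on both samples.
> 2. Find the $k$-th largest value on the sample from $P$.
> 3. In both samples, lower every larger value to that level.
> 4. Return $H_n$ of the result.

Every nonempty upper level set of the truncated critic contains at least $k$ samples from $P$. This is what limits overfitting.

**Theorem 1.** *Let $\delta\le1/100$, $Q\ll P$ and $E_P[r^\gamma]\le B$. Define*
$$\mathcal A=\inf\{R-H[f]:\ f\in\Gamma,\ E_P[e^{\alpha f}]\ge1,\ E_P[e^{\gamma f}]\le B\}.$$
*For $1\le z\le d\log n$, put $\eta=\delta^{\kappa_*}+\sqrt{z/n}$. With probability at least $1-12e^{-z}$,*
$$-\mathcal A-C\eta\ \le\ \hat R^{(k)}-R\ \le\ C\eta .$$
*On $\mathcal M$ we have $\mathcal A=0$, and hence $\mathcal E(\hat R^{(k)})\le C(\delta^{\kappa_*}+n^{-1/2})$.*

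**Remark 2.** *The estimator uses neither $\gamma$ nor $B$. The upper inequality holds for all critics at once, so imperfect optimization cannot violate it.*

The next result shows that this rate is essentially the best possible.

**Theorem 3.** *Suppose $\Gamma$ interpolates on $m$ points, where $C_0\le m\le n/C_0$. Every estimator satisfies*
$$\mathcal E(\hat R)\ge c\left(\frac{(m/n)^{\kappa_*}}{(\log m)^{2\alpha+4}}+n^{-1/2}\right).$$

### 3.2 Clipping and the Variance Penalty

For $\tau,\lambda\in[0,\infty)$, let $\Gamma_\tau=\{(f\vee0)\wedge\tau:f\in\Gamma\}$ and
$$\hat R_{\lambda,\tau}=\sup_{g\in\Gamma_\tau}\{H_n[g]-\lambda V_n[g]\}.$$
This is the estimator DNE-VP of Anonymous (n.d., equation (20)) with clipped output, and $\lambda=0$ gives its baseline DNE. By shift invariance, only the length $\tau$ of the clipping interval matters.

To state the rates, define
$$\kappa(\nu)=\frac{1-1/\gamma}{1+\nu},\qquad \nu_0=\frac{\beta\gamma}{\alpha(\gamma-\alpha)},\qquad \nu_2=\frac{\alpha}{\gamma-\alpha},\qquad \nu_1=\max\{1,\nu_2\},$$
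$$\kappa_0=\kappa(\nu_0),\qquad \kappa_1=\kappa(\min\{\nu_0,\nu_1\}).$$

**Theorem 4.** *In both parts, $\lambda$ and $\tau$ are deterministic and may depend on $n,\Gamma,\alpha,\gamma,B$.*

*(a) If $\delta\le1/100$, then*
$$\inf_\tau\mathcal E(\hat R_{0,\tau})\le C(\delta^{\kappa_0}+n^{-1/2}),\qquad \inf_{\lambda,\tau}\mathcal E(\hat R_{\lambda,\tau})\le C(\delta^{\kappa_1}+n^{-1/2}).$$

*(b) Under the hypothesis of Theorem 3,*
$$\inf_\tau\mathcal E(\hat R_{0,\tau})\ge c\big((m/n)^{\kappa_0}+n^{-1/2}\big),\qquad \inf_{\lambda,\tau}\mathcal E(\hat R_{\lambda,\tau})\ge c\big((m/n)^{\kappa_1}+n^{-1/2}\big).$$

**Corollary 5.** *We always have $\kappa_0\le\kappa_1<\kappa_*$. Moreover, $\kappa_0<\kappa_1$ if and only if $\alpha^2/(\alpha-1)<\gamma<\alpha^2$.*

Indeed, $\kappa_*=\kappa(\beta/(\gamma-\alpha))$, and $\beta/(\gamma-\alpha)$ is smaller than both $\nu_0$ and $\nu_2$. Also, $\nu_0>1$ is equivalent to $\gamma<\alpha^2$, and $\nu_0>\nu_2$ is equivalent to $\gamma>\alpha^2/\beta$.

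**Remark 6.** *Without clipping, no penalty strength works. Under the hypothesis of Theorem 3 there is a pair in $\mathcal M$ for which $\sup_\Gamma\{H_n-\lambda V_n\}=\infty$ for every $\lambda$, with probability at least $1/2$ (see Appendix D.2).*

One can also use the penalty only for training and report the unpenalized objective. This does not reach the minimax exponent either.

**Proposition 7.** *Assume the hypothesis of Theorem 3, and fix deterministic $\lambda,\tau$. Let $\tilde R=H_n[\hat g]$, where $\hat g$ maximizes $H_n-\lambda V_n$ over $\Gamma_\tau$ whenever a maximizer exists. Then*
$$\mathcal E(\tilde R)\ge c\,(m/n)^{\kappa(\min\{\nu_0,\nu_2\})},$$
*and this exponent is smaller than $\kappa_*$.*

We do not claim that Proposition 7 is tight. The upper bounds are proved in Appendices B and C, and the lower bounds in Appendix D.

## 4 RESULTS ON EXAMPLES

For a linear space of dimension $d$ containing the constants, one can take $m=d$. ReLU networks with one hidden layer of width $m$ interpolate on $m$ collinear points. In a fixed input dimension they have $d=O(m\log m)$ (Bartlett et al., 2019). In both cases the upper and lower bounds agree up to logarithmic factors.

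Table 1: Exponent of $d/n$ in the worst-case error. Larger is better.

| $(\alpha,\gamma)$ | Clipping, $\kappa_0$ | Clipping and penalty, $\kappa_1$ | Rank truncation and minimax, $\kappa_*$ |
|---|---|---|---|
| $(2,4)$ | $3/8$ | $3/8$ | $1/2$ |
| $(2,10)$ | $36/65$ | $36/65$ | $4/5$ |
| $(4,8)$ | $7/20$ | $7/16$ | $1/2$ |
| $(10,20)$ | $19/56$ | $19/40$ | $1/2$ |

For $(\alpha,\gamma)=(4,8)$, accuracy $\varepsilon$ thus takes about $d\varepsilon^{-20/7}$, $d\varepsilon^{-16/7}$ and $d\varepsilon^{-2}$ samples, respectively. These are worst-case statements, and the hard pairs that we construct are discrete. They do not exclude gains from the penalty on a particular dataset.

The first benchmark of Anonymous (n.d.) compares centered Gaussians with variances $1.1$ and $1$. There $r\propto e^{x^2/22}$ is unbounded and has moments of every order $\gamma<11$. With critics in the span of $1$ and $x^2$, Theorem 1 applies for all $1<\alpha<11$. It gives the rate $n^{-1/2}$ for $\alpha<5.5$.

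## REFERENCES

Anonymous. A variance reduction method for neural-based divergence estimation. Manuscript under double-blind review, n.d.

P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

M. I. Belghazi et al. Mutual information neural estimation. *ICML*, 2018.

J. Birrell, P. Dupuis, M. Katsoulakis, L. Rey-Bellet, and J. Wang. Variational representations and neural network estimation of Rényi divergences. *SIAM J. Math. Data Sci.*, 2021.

J. Birrell, Y. Pantazis, P. Dupuis, M. Katsoulakis, and L. Rey-Bellet. Function-space regularized Rényi divergences. arXiv:2210.04974, 2022.

A. Block and A. Shetty. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535, 2026.

Y. Han, J. Jiao, and T. Weissman. Minimax estimation of divergences between discrete distributions. *IEEE J. Sel. Areas Inf. Theory*, 2020.

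E. Ionides. Truncated importance sampling. *J. Comput. Graph. Statist.*, 2008.

M. Kato and T. Teshima. Non-negative Bregman divergence minimization for deep direct density ratio estimation. *ICML*, 2021.

B. Kim, L. Varshney, and D. Alabi. Optimal guarantees for auditing Rényi differentially private machine learning. arXiv:2605.21938, 2026.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

S. Liu, A. Takeda, T. Suzuki, and K. Fukumizu. Trimmed density ratio estimation. *NeurIPS*, 2017.

G. Lugosi and S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.*, 2021.

X. Nguyen, M. Wainwright, and M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 2010.

R. Oliveira and L. Resende. Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710, 2023.

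J. Song and S. Ermon. Understanding the limitations of variational mutual information estimators. *ICLR*, 2020.

S. Sreekumar and Z. Goldfeld. Neural estimation of statistical divergences. *JMLR*, 2022.

S. Sreekumar and K. Kato. Deviation inequalities for Rényi divergence estimators via variational expression. arXiv:2508.09382, 2025.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

## A NOTATION

As usual, suprema are assumed measurable. Put $M=E_P[r^\alpha]\in[1,B]$. For $s\ge0$ define
$$J(s)=\frac{E_Q[s^\beta]}\beta-\frac{E_P[s^\alpha]}\alpha,\qquad \psi(s,r)=\int_r^st^{\beta-1}(t-r)\,dt\ge0,$$
and let $J_n$ be the empirical version of $J$. Then
$$J(r)=\frac M{\alpha\beta},\qquad J(r)-J(s)=E_P[\psi(s,r)].\tag{1}$$

Let $\bar\Gamma$ consist of the real-valued functions $(f\vee u)\wedge v$ with $f\in\Gamma$ and $u,v\in[-\infty,\infty]$. It is closed under adding constants.

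We use two standard facts. By Sauer's lemma, a class of VC dimension at most $d$ has at most $(N+1)^d$ patterns on $N$ points. A binomial variable with mean $a$ is at least $x$ with probability at most $e^{2a-x}$.

In Appendices B and C, the hypotheses and notation of Theorem 1 are in force, so that $\log n>6$. We set
$$\rho=4(B/\delta)^{1/\gamma}.$$
Then $\rho\ge4$ and $\rho^{\alpha-\gamma}+\rho^\alpha\delta\le C\delta^{\kappa_*}$.

## B DEVIATION BOUNDS

**Lemma 8.** *Let $Z_1,\dots,Z_n$ be i.i.d. Let $\mathcal L$ be a class of functions with $|\ell|\le b$ and $\mathbb E\ell^2\le-b\,\mathbb E\ell$. Suppose that on any $2n$ points, some $N$ members of $\mathcal L$ approximate every member uniformly within $b/n$. Then, for $x>0$, with probability at least $1-e^{-x}$,*
$$\sup_{\ell\in\mathcal L}\frac1n\sum_i\ell(Z_i)\le\frac{8b}n\big(\log(2N)+x\big).$$

*Proof.* Take an independent copy $(Z_i')$ of the sample, and put $u_i=\ell(Z_i)/b$ and $v_i=\ell(Z_i')/b$. Since $\mathbb E[v_i+v_i^2]\le0$, Jensen's inequality gives
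$$\mathbb E\exp\Big(\tfrac18\sup_\ell\sum_i u_i\Big)\le\mathbb E\exp\Big(\tfrac18\sup_\ell\sum_i(u_i-v_i-v_i^2)\Big).$$
Swap each pair $(Z_i,Z_i')$ independently with probability $1/2$. The $i$-th summand on the right becomes
$$-\tfrac12(u_i^2+v_i^2)\pm(u_i-v_i)\big(1+\tfrac12(u_i+v_i)\big),$$
with a uniform random sign. The square of the second term is at most $8(u_i^2+v_i^2)$.

Since $\cosh y\le e^{y^2/2}$, for each fixed $\ell$ the exponential has mean at most $1$ over the signs. Passing to the $N$ approximating functions changes the sum by at most $4$. The right side is therefore at most $e^{1/2}N\le2N$, and Markov's inequality finishes the proof. □

**Lemma 9.** *Let $h\ge0$ satisfy $E_P[h^\gamma]\le2B$. Let $1\le u\le\rho$ and $h_u=h\wedge u$. Then*
$$E_P[h_u^{2\alpha}]+E_Q[h_u^{2\beta}]\le Cu^{(2\alpha-\gamma)_+},$$
*and with probability at least $1-4e^{-z}$,*
$$\big|E_{P_n}[h_u^\alpha]-E_P[h^\alpha]\big|+\big|E_{Q_n}[h_u^\beta]-E_Q[h^\beta]\big|\le C(u^{\alpha-\gamma}+\eta).$$

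*Proof.* Hölder's inequality gives $E_Q[h^{\gamma-1}]\le2B$. Pointwise,
$$h_u^{2\alpha}\le u^{(2\alpha-\gamma)_+}(1+h^\gamma),\qquad h_u^{2\beta}\le u^{(2\alpha-\gamma)_+}(1+h^{\gamma-1}),$$
$$h^\alpha-h_u^\alpha\le u^{\alpha-\gamma}h^\gamma,\qquad h^\beta-h_u^\beta\le u^{\alpha-\gamma}h^{\gamma-1}.$$
These bound the second moments and the truncation bias. By Bernstein's inequality, each sampling error is at most
$$C\Big(\sqrt{\rho^{(2\alpha-\gamma)_+}z/n}+\rho^\alpha z/n\Big)$$
with probability at least $1-2e^{-z}$. This is at most $C\eta$ because $z/n\le\delta$. □

The next lemma is the key estimate. It shows that a critic can overshoot by more than $C\eta$ only through level sets that the sample from $P$ almost misses.

**Lemma 10.** *With probability at least $1-7e^{-z}$, the following hold for all $g\in\bar\Gamma$.*

*(i) Every set $A=\{g>u\}$ satisfies $Q_n(A)\le\rho\,\big(P_n(A)/2+50\delta\big)$.*

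*(ii) Shift $g$ so that $s=e^g$ has $E_{P_n}[s^\alpha]=M$, and put $U=e^{\beta(H_n[g]-R)}$. Then $U\le1+C\eta+S$, where*
$$S=\beta\int_\rho^\infty t^{\beta-1}\big(Q_n(s>t)-\rho P_n(s>t)\big)_+\,dt .$$

*Proof.* We apply Lemma 8 twice, with $Z_i=(X_i,Y_i)$ and $x=d\log n$.

*Part (i).* Apart from the empty set and the whole space, for which the claim is trivial, $A$ has the form $\{f>0\}$ with $f\in\Gamma$. Put $G=\{r\le\rho/4\}$ and
$$\ell(X,Y)=1_{A\cap G}(X)-\tfrac\rho2\,1_A(Y).$$
Then $\mathbb E\ell\le-\rho P(A)/4$ and $\mathbb E\ell^2\le\rho^2P(A)/2$. Lemma 8 applies with $b=2\rho$ and $N=(4n+1)^d$. It gives
$$Q_n(A\cap G)\le\rho P_n(A)/2+48\rho\delta.$$
Moreover, $Q(G^c)\le B(\rho/4)^{1-\gamma}=\rho\delta/4$. So $Q_n(G^c)\le2\rho\delta$ except with probability $n^{-d}$. Adding the two bounds proves (i).

*Part (ii).* We first treat the functions $s=e^g\wedge\rho$, $g\in\bar\Gamma$. Put $\bar r=r\wedge\rho$ and
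$$\ell_s(X,Y)=\frac{s^\beta-\bar r^\beta}\beta(X)-\frac{s^\alpha-\bar r^\alpha}\alpha(Y).$$
Let $I$ be the interval between $s$ and $\bar r$. If $s>\bar r$ then $\bar r=r$, and if $s<\bar r$ then $I\subset[0,r]$. Hence
$$-\mathbb E\ell_s=E_P[\phi],\qquad \phi=\int_It^{\beta-1}|t-r|\,dt .$$

For $t\in I$ and $a\in\{\alpha,\beta\}$, the inequality $1-y^a\le(1\vee a)(1-y)$ on $[0,1]$ gives
$$|t^a-\bar r^a|\le(1\vee a)\rho^a\frac{|t-\bar r|}{t\vee\bar r}\le(1\vee a)\rho^a\frac{|t-r|}{t\vee r}.$$
Insert this in the identity
$$\Big(\frac{s^a-\bar r^a}a\Big)^2=\frac2a\int_It^{a-1}|t^a-\bar r^a|\,dt.$$
We obtain $r(s^\beta-\bar r^\beta)^2\le C\rho^\beta\phi$ and $(s^\alpha-\bar r^\alpha)^2\le C\rho^\alpha\phi$. Thus $|\ell_s|\le b$ and $\mathbb E\ell_s^2\le-b\,\mathbb E\ell_s$ with $b=C\rho^\alpha$.

For the covering condition, use the thresholds $\rho(j/n)^{1/\alpha}$ and $\rho(j/n)^{1/\beta}$, $1\le j\le n$. On $4n$ points, the comparisons of $e^g$ with these thresholds form at most $(8n^2+1)^d(2n+1)^2$ patterns. The last factor counts the positions of the two clipping levels. Critics with the same pattern give functions $\ell_s$ that differ by at most $(\rho^\beta/\beta+\rho^\alpha/\alpha)/n\le b/n$.

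Lemma 8, followed by Lemma 9 with $h=r$ and $u=\rho$, now gives
$$J_n(e^g\wedge\rho)\le J_n(\bar r)+C\rho^\alpha\delta\le\frac M{\alpha\beta}+C\eta\qquad\text{for all }g\in\bar\Gamma.\tag{2}$$

Finally, let $s=e^g$ be normalized as in (ii). Then $E_{Q_n}[s^\beta]=MU$, so
$$J_n(s)-\frac M{\alpha\beta}=\frac{M(U-1)}\beta.$$
Also,
$$J_n(s)-J_n(s\wedge\rho)=\int_\rho^\infty t^{\beta-1}\big(Q_n(s>t)-tP_n(s>t)\big)\,dt\le S/\beta .$$
Together with (2) and $M\ge1$, these prove (ii). The total failure probability is at most $3n^{-d}+4e^{-z}\le7e^{-z}$. □

## C PROOFS OF THE UPPER BOUNDS

### C.1 Proof of Theorem 1

Work on the event of Lemma 10.

*Upper inequality.* Let $g=f\wedge f_{(k)}$. Each set $A=\{g>u\}$ is either empty or has $P_n(A)\ge k/n\ge100\delta$. In both cases part (i) gives $Q_n(A)\le\rho P_n(A)$. Hence $S=0$, and part (ii) gives $H_n[g]\le R+C\eta$.

*Lower inequality.* The zero critic shows that $\hat R^{(k)}\ge0$, and $R\le C$. So we may assume that $\eta$ is small. Choose $f$ in the set defining $\mathcal A$ with
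$$H[f]\ge\max\{0,R-\mathcal A-\eta\},$$
and put $h=e^f$. Then $E_P[h^\alpha]\ge1$ and $E_Q[h^\beta]\ge1$.

Let $\hat u=e^{f_{(k)}}$. Since $P(h>\rho)\le\delta$, we have $\hat u\le\rho$ except with probability $e^{2n\delta-k}\le e^{-z}$. Since $P_n(h>\hat u)\le(k-1)/n<100\delta$, part (i) gives $Q_n(h>\hat u)\le100\rho\delta$. Lemma 9 with $u=\rho$ then yields
$$E_{P_n}[h_{\hat u}^\alpha]\le E_{P_n}[h_\rho^\alpha]\le E_P[h^\alpha]+C\eta,$$
$$E_{Q_n}[h_{\hat u}^\beta]\ge E_{Q_n}[h_\rho^\beta]-100\rho^\alpha\delta\ge E_Q[h^\beta]-C\eta .$$
Taking logarithms gives $\hat R^{(k)}\ge H[f]-C\eta$. The failure probabilities add to at most $12e^{-z}$.

On $\mathcal M$, the choice $f=\log r$ shows that $\mathcal A=0$. Taking $z=6$ gives the bound on $\mathcal E$. □

### C.2 Proof of Theorem 4(a)

We may assume that $\delta$ is small, because $\tau=0$ gives error at most $C$. Take $z=6$. We analyse two tunings:

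- $\nu=\nu_0$ and $\lambda=0$;
- $\nu=\nu_1$ and $\lambda=w^{\nu_1}$.

In each, set
$$w=\delta^{\kappa(\nu)},\qquad a=w^{1/\alpha},\qquad u=w^{-1/(\gamma-\alpha)},\qquad \tau=\log(u/a).$$
Then $e^{\beta\tau}=w^{-\nu_0}$ and $\rho\delta\le Cw^{1+\nu}$. Since $\kappa(\nu)<\kappa_*$, we also have $u\le\rho$ and $\eta\le C(w+n^{-1/2})$. It suffices to bound the error of each tuning by $C(w+n^{-1/2})$.

*Underestimation.* Put $h=r\vee a$. A shift of $\log h_u$ lies in $\Gamma_\tau$. Moreover,
$$E_P[h^\gamma]\le2B,\qquad M\le E_P[h^\alpha]\le M+w,\qquad E_Q[h^\beta]\ge M.$$
Lemma 9 gives $H_n[\log h_u]\ge R-C(w+n^{-1/2})$, and shows that the two empirical means in the denominators of $V_n$ are at least $1/2$. By its second-moment bound and Markov's inequality, with probability at least $0.95$ the numerators are small enough that
$$V_n[\log h_u]\le Cu^{(2\alpha-\gamma)_+}=Cw^{1-\nu_1}.$$
The penalty therefore costs at most $Cw$.

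*Overestimation, first tuning.* Let $g\in\Gamma_\tau$, and define $s,U,S$ as in Lemma 10. By part (i),
$$\big(Q_n(s>t)-\rho P_n(s>t)\big)_+\le\min\{Q_n(s>t),\,50\rho\delta\}.\tag{3}$$
The normalization forces $\inf s\le M^{1/\alpha}$, so $s\le M^{1/\alpha}e^\tau$. Hence $S\le C\rho\delta\,e^{\beta\tau}\le Cw$. It follows that $H_n[g]\le R+C(\eta+w)$.

*Overestimation, second tuning.* Write $V=V_n[g]$. We have $E_{Q_n}[s^{2\beta}]\le(MU)^2(1+\beta^2V)$. By (3) and Markov's inequality,
$$S\le\int_0^\infty\min\Big\{\frac{E_{Q_n}[s^{2\beta}]}{y^2},\,50\rho\delta\Big\}\,dy\le U\chi,\qquad \chi=C_1\sqrt{\rho\delta(1+V)},$$
for a constant $C_1$.

If $\chi\le1/2$, then $U\le(1+C\eta)/(1-\chi)$. Thus
$$H_n[g]-R\le C\eta+\frac{2\chi}\beta\le C\eta+\lambda(1+V)+\frac{C\rho\delta}\lambda .$$
If $\chi>1/2$, then
$$H_n[g]\le\tau\le4C_1^2\rho\delta\,\tau(1+V)\le\lambda(1+V).$$
The last step holds for small $\delta$, because $\rho\delta\tau/\lambda\le Cw\log(1/w)$.

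In both cases $H_n[g]-\lambda V\le R+C(\eta+w)$, since $\lambda\le w$ and $\rho\delta/\lambda\le Cw$. The total failure probability is at most $11e^{-6}+0.05<0.1$. □

## D PROOFS OF THE LOWER BOUNDS

All pairs below are supported on the $m$ interpolation points and have a positive likelihood ratio on the support of $P$. So $\log r\in\Gamma$, and $\Gamma_\tau$ realizes every vector in $[0,\tau]^m$.

Fix $\theta\in(0,1/8]$ with $(1-4\theta)^{-\gamma}+\theta\le B$. Put
$$\mu=m/n,\qquad \sigma=\mu^{-1/\gamma},\qquad m'=m-1.$$
By enlarging $C_0$, we may take $m$ large and $\mu$ small.

### D.1 Proof of Theorem 3

*The term $n^{-1/2}$.* Take $P=(\frac12,\frac12)$ and $Q=(\frac12+y,\frac12-y)$, with $y=\theta$ or $y=\theta+c/\sqrt n$. Both pairs lie in $\mathcal M$. Their divergences differ by at least a constant multiple of $n^{-1/2}$. For small $c$, Pinsker's inequality puts the laws of the data within $1/2$ in total variation. Le Cam's two-point argument gives the bound.

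*Two priors.* Let $L=\lceil\log_2m\rceil+6$. The divided difference of a function $F$ at the nodes $1,4,\dots,L^2$ is
$$DF=\sum_{j=1}^La_jF(j^2),\qquad |a_j|=\frac{2j^2}{(L-j)!\,(L+j)!}\le\frac{2j^2}{(L!)^2}.$$
It vanishes on polynomials of degree at most $L-2$, and $|D(x^{-1})|=(L!)^{-2}$.

By the Hermite–Genocchi formula, $DF=\mathbb E[F^{(L-1)}(\zeta)]/(L-1)!$ for a random $\zeta\in[1,L^2]$ whose law does not depend on $F$. On that interval, the ratio of the $(L-1)$-th derivatives of $x^{-\beta}$ and $x^{-1}$ is
$$\frac{\beta(\beta+1)\cdots(\beta+L-2)}{(L-1)!}\,x^{1-\beta}\ge\beta L^{-1-2\beta}.$$
Hence $|D(x^{-\beta})|\ge\beta L^{-1-2\beta}(L!)^{-2}$.

The positive and negative parts of $(a_j)$ have equal mass, at most $L^3(L!)^{-2}$. Normalizing them gives two probability laws on $[1,L^2]$ with the same first $L-2$ moments. Their means of $x^{-\beta}$ differ by
$$\Delta\ge\beta L^{-4-2\beta}.$$

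*The random pair.* Draw $\xi_1,\dots,\xi_{m'}$ independently from one of the two laws. Put $p=\theta/(nL^2)$ and $W=1+p\sum_i\xi_i$. For $i\le m'$, let
$$Q(x_i)=\sigma p,\qquad P(x_i)=p\xi_i/W,$$
and give the remaining masses to $x_m$. Then $E_P[r^\gamma]\le(1+\theta)^\gamma\le B$, and
$$\alpha\beta R=\beta\log W+\log T,\qquad T=(1-m'\sigma p)^\alpha+p\sigma^\alpha\sum_i\xi_i^{-\beta}\in[\tfrac12,2].$$

Under the two priors the means of $W$ agree, while the means of $T$ differ by
$$G=m'p\sigma^\alpha\Delta\ge c\mu^{\kappa_*}L^{-2\alpha-4}.$$
The standard deviations of $W$ and $T$ are at most $GL^2/(\Delta\sqrt{m'})$, which is $o(G)$ as $m\to\infty$. So, with probability $1-o(1)$, $R$ lies within $o(G)$ of a value determined by the prior. The two values are at least $cG$ apart.

*Indistinguishability.* The law of the $X$'s does not depend on $\xi$. Replace the $Y$'s by independent Poisson counts, with mean $y_i=2np\xi_i\le1/4$ at $x_i$ for $i\le m'$ and mean $2n$ at $x_m$. Given their total, the counts are those of an i.i.d. sample from $P$. The total is at least $n$ with probability at least $1-2/n$, and then any estimator can be run on them.

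Expand $e^{-y}y^j/j!$ in powers of $y$ and use the matching moments. The two laws of a single count differ in total variation by at most
$$\frac12\sum_{l\ge L-1}\frac{2^l4^{-l}}{l!}\le2^{1-L}.$$
The joint laws therefore differ by at most $m2^{1-L}\le1/32$.

An estimator whose $\mathcal E$ is a sufficiently small multiple of $G$ would distinguish the priors with error probabilities summing to at most $1/5+o(1)$. This is impossible. □

### D.2 Proof of Theorem 4(b)

Let $\nu=\nu_0$ for the first bound and $\nu=\min\{\nu_0,\nu_1\}$ for the second. Put $w=\mu^{\kappa(\nu)}$, so that
$$\mu^{1-1/\gamma}=w^{1+\nu},\qquad \mu^{\kappa_*}=o(w)\quad\text{as }\mu\to0.$$
By Theorem 3, we may assume that $w\ge Kn^{-1/2}$ for a large constant $K$. It remains to show that the error is at least $cw$ with probability at least $1/2$. We use one pair that defeats weak regularization and another that defeats strong regularization.

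**First pair: overestimation.** Give each of $m'$ points $P$-mass $\theta/n$ and $Q$-mass $\theta\sigma/n$. Put the remaining masses on the last point, where $r\le1$. Then $E_P[r^\gamma]\le1+\theta$ and $R\le C\mu^{\kappa_*}=o(w)$.

Let $A$ be the set of those $m'$ points that no $Y_j$ hits. By Markov's inequality, $|A|\ge m'/2$ with probability at least $1-2\theta$. On that event $nQ(A)\ge\theta m'\sigma/2$ is large. Since $A$ is independent of the $X$'s, Chebyshev's inequality shows that with overall probability at least $1/2$,
$$q:=Q_n(A)\ge cw^{1+\nu}.$$

Take $g=t1_A$ with $0\le t\le\tau$, and put $y=q(e^{\beta t}-1)$. Then
$$H_n[g]=\frac{\log(1+y)}\beta,\qquad V_n[g]\le\frac{y^2}{\beta^2q(1+y)^2}.\tag{4}$$
The penalized value is at least $y/(4\beta)$ whenever $y\le\min\{1,\beta q/(4\lambda)\}$. Hence
$$\hat R_{\lambda,\tau}\ge c\min\{1,\ q(e^{\beta\tau}-1),\ q/\lambda\},\tag{5}$$
where $q/0=\infty$. Without clipping we can let $t\to\infty$ in (4). The penalty stays bounded while $H_n$ diverges, which proves Remark 6.

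**Second pair: underestimation.** Put $u=w^{-1/(\gamma-\alpha)}$ and $p=\theta u^{-\gamma}$, so that $pu^\alpha=\theta w$. On three points, let
$$P=(\theta,\ 1-\theta-p,\ p),\qquad r(x_1)=n^{-2},\qquad r(x_3)=u .$$
The remaining value satisfies $r(x_2)\le(1-2\theta)^{-1}$, so $E_P[r^\gamma]\le B$. Also $np\ge\theta\mu^{\kappa(\nu)/\kappa_*-1}$, which tends to infinity as $\mu\to0$.

Let $\hat r=dQ_n/dP_n$ and $M_n=E_{P_n}[\hat r^\alpha]$. With probability at least $1/2$, no $X_i$ equals $x_1$, and the other five empirical masses are within a constant number of standard deviations of their means. On this event:

- $P_n$ is within a factor $2$ of $P$ at each point;
- $\hat r(x_1)=0$ and $u/2\le\hat r(x_3)\le2u$;
- $1\le M_n\le2B$.

Comparing $M_n$ with $M$ term by term also gives
$$R_\alpha(Q_n\|P_n)\le R+C\big(n^{-1/2}+w(np)^{-1/2}\big).\tag{6}$$
The last term is an arbitrarily small multiple of $w$ once $K$ is large and $\mu$ is small.

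Given $g\in\Gamma_\tau$, shift it so that $s=e^g$ has $E_{P_n}[s^\alpha]=M_n$. Its *deficit* is $\mathcal D=R_\alpha(Q_n\|P_n)-H_n[g]$. Applying (1) to $(Q_n,P_n)$ gives
$$\mathcal D\ge\frac{1-e^{-\beta\mathcal D}}\beta=\frac{E_{P_n}[\psi(s,\hat r)]}{M_n}\ge0 .\tag{7}$$
There are three cases.

1. If $s(x_1)\ge w^{1/\alpha}$, then $\psi(s(x_1),0)\ge w/\alpha$. So $\mathcal D\ge cw$.
2. If $s(x_3)\le u/4$, then $\psi(s(x_3),\hat r(x_3))\ge cu^\alpha$. So $\mathcal D\ge cpu^\alpha\ge cw$.
3. Otherwise $e^\tau\ge s(x_3)/s(x_1)$ implies $e^{\beta\tau}\ge4^{-\beta}w^{-\nu_0}$. The contributions of $x_1$ and $x_3$ to $\mathrm{Var}_{P_n}[s^\alpha]$ give
$$V_n[g]\ge c(1+pu^{2\alpha})\ge cw^{1-\nu_1}.$$

**Conclusion.** Suppose that $e^{\beta\tau}<4^{-\beta}w^{-\nu_0}$ or $\lambda\ge w^{\nu_1}$. On the second pair, every critic then has $\mathcal D+\lambda V_n\ge cw$. By (6), $\hat R_{\lambda,\tau}\le R-cw/2$.

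Otherwise $e^{\beta\tau}\ge4^{-\beta}w^{-\nu_0}$ and $\lambda<w^{\nu_1}$. On the first pair, (5) gives $\hat R_{\lambda,\tau}\ge cqw^{-\nu}\wedge c\ge cw$, while $R=o(w)$. This covers the first bound too, because the term $q/\lambda$ is absent when $\lambda=0$. □

### D.3 Proof of Proposition 7

Use the same two pairs with $\nu=\min\{\nu_0,\nu_2\}$. Maximizers exist on them by compactness of $[0,\tau]^m$. Let $K'$ be a large constant, and note that $w^{\nu_2}=u^{-\alpha}$.

If $e^{\beta\tau}<4^{-\beta}w^{-\nu_0}$, every critic has deficit at least $cw$ on the second pair, and (6) gives the claim.

If $e^{\beta\tau}\ge4^{-\beta}w^{-\nu_0}$ and $\lambda<K'w^{\nu_2}$, use the first pair. There (5) gives $\tilde R\ge\hat R_{\lambda,\tau}\ge cw$, while $R=o(w)$.

It remains to treat $\lambda\ge K'u^{-\alpha}$, for which we use the second pair. By case 2 and (6), it suffices to show that no maximizer has both $\mathcal D\le w$ and $s(x_3)>u/4$. Suppose that one does. Then (7) gives $s(x_3)\le Cu$, and the normalization gives $s(x_1),s(x_2)\le C$.

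Lower $s(x_3)$ to $u/8$. For large $u$ this does not enlarge the range of the critic. It has the following effects.

- The means $E_{P_n}[s^\alpha]$ and $E_{Q_n}[s^\beta]$ lie in $[1/2,2B]$, and each falls by at most $Cw$.
- The second moments $E_{P_n}[s^{2\alpha}]$ and $E_{Q_n}[s^{2\beta}]$ are at most $C(1+wu^\alpha)$ and do not rise. The first falls by at least $cwu^\alpha$.

Thus $H_n$ falls by at most $Cw$, while $V_n$ falls by at least
$$cwu^\alpha-Cw(1+wu^\alpha)\ge cwu^\alpha/2 .$$
For large $K'$ the penalized objective strictly increases, which contradicts maximality.

Finally, $\kappa(\nu)<\kappa_*$ because $\nu>\beta/(\gamma-\alpha)$. □
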